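# Nearly parametric estimation of tails having an expansion with analytic coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an estimator of the tail of a distribution and study it for densities with a complete asymptotic expansion at infinity. The exponents of the expansion are unknown real numbers. Its coefficients are unknown functions which, on a logarithmic scale, are analytic in a wedge and obey a growth bound there. On this class the local and fitted Pareto indices, the probabilities of rare events and the quantiles are estimated with relative error $n^{-1/2+o(1)}$ at every probability level $n^{-A}$, $A\ge 1/3$. For the index of regular variation no polynomial rate is possible on the same class. We attain the rate $n^{-1/2+o(1)}$ for it on a subclass containing the distribution of the "Hill horror plot". These rates are asymptotic. They follow from a non-asymptotic oracle inequality based on a new inequality of Turán type.

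**Mathematics subject classification:** primary 62G32; secondary 62G05, 41A17.

**Keywords and phrases:** adaptive estimation, extreme quantiles, fitted Pareto index, Hill horror plot, Turán inequality.

## 1 Introduction

We study the estimation of the tail of a distribution function (d.f.) $F$ at and beyond the largest of $n$ independent observations. The standard approach fits a Pareto law to the $k$ upper order statistics $X_{n,1}\ge\dots\ge X_{n,k}$ through the estimator of Hill (1975),

$$\frac1k\sum_{i=1}^k\log\frac{X_{n,i}}{X_{n,k+1}} .$$

Its accuracy is limited by the departure of $F$ from the Pareto form. Under a second order condition with exponent $\varrho>0$, the best rate for the index of regular variation $\beta$ is $n^{-\varrho/(2\varrho+1)}$; see Hall and Welsh (1984). Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer, Sabourin and Taheri (2025) reach this rate adaptively, up to a power of $\log\log n$. Feuerverger and Hall (1999) and Beirlant, Dierckx, Goegebeur and Matthys (1999) reduce the bias by fitting the second term of the tail expansion.

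A logarithmic factor in the tail is much more harmful. The case $1-F(x)\propto x^{-1/\beta}\log x$ produces the "Hill horror plot"; see Embrechts, Klüppelberg and Mikosch (1997). Grama and Spokoiny (2007) proposed changing the target from $\beta$ to the Pareto index that fits the tail at the level of the largest observations. They selected the threshold by successive tests. For this example the error bound in Grama and Spokoiny (2008) is of order $1/\log n$. For quantiles at level $n^{-A}$, $A>1$, de Valk (2016) obtained consistency on a logarithmic scale, which for heavy tails permits an error by a factor $n^{o(1)}$.

Our aim is to show that these difficulties disappear, at the level of rates, when the whole expansion of the tail is used. For heavy tails our assumption is that the density satisfies

$$f(x)\sim\sum_{j}x^{-1-\rho_j}\,\ell_j(\log x),\qquad x\to\infty ,$$

with unknown real exponents $\rho_j$ and unknown coefficients $\ell_j$ subject to the analyticity and growth conditions of Section 2. A similar assumption covers normal, log-normal and Weibull tails. We prove three things.

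1. One estimator recovers the local and fitted Pareto indices, tail probabilities and quantiles with relative error $n^{-1/2+o(1)}$, at all levels $n^{-A}$ with $A\ge1/3$. The exponent $1/2$ cannot be improved even in the Pareto family.
2. On the same class, no estimator of $\beta$ has a polynomial rate. So the change of target proposed by Grama and Spokoiny gains almost the whole factor $\sqrt n$.
3. If $\ell_1(t)$ is a power of $t$ times a convergent series in $1/t$, then $\beta$ too can be estimated at the rate $n^{-1/2+o(1)}$. This includes the Hill horror plot and all log-gamma laws.

We know of no published procedure that attains the exponent $1/2$ for these problems without being told the parametric family.

The main tool is an extrapolation inequality for sums of exponentials whose coefficients are polynomials in a fractional power of the variable. It requires no separation between the exponents. For constant coefficients such inequalities are due to Turán (1984) and Nazarov (1994). Our proof uses the Wronskian factorization found in Pólya (1922), which Voorhoeve and van der Poorten (1975) applied to counting zeros. Analytic continuation in a fixed domain loses a fixed proportion of the available digits; see Demanet and Townsend (2019) and Trefethen (2020). In our setting that proportion tends to zero.

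Sections 2 and 3 describe the class and the approximating model. Section 4 defines the procedure and Section 5 discusses examples and limitations. The results are stated in Section 6 and proved in Section 7.

## 2 The model and the problem

Let $X_1,\dots,X_n$ be i.i.d. with d.f. $F$ and density $f$, and write $\bar F=1-F$. For large $x$, the local and fitted Pareto indices of Grama and Spokoiny (2007) are

$$\alpha(x)=\frac{\bar F(x)}{xf(x)},\qquad \nu(x)=\frac1{\bar F(x)}\int_x^\infty\log\frac tx\,f(t)\,dt. \tag{2.1}$$

We wish to estimate $\alpha$, $\nu$, $\bar F$ and the quantile $q_p$ defined by $\bar F(q_p)=p$.

**Definition 2.1.** A real function $\ell$, defined for large arguments, is *admissible* if for some $c\in(0,1)$ the function $u\mapsto\ell(e^u)$ extends holomorphically to the wedge

$$\operatorname{Re}u>1/c,\qquad|\operatorname{Im}u|<c\operatorname{Re}u, \tag{2.2}$$

and satisfies $|\ell(e^u)|\le\exp\big(e^{(1-c)\operatorname{Re}u}\big)$ there.

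Decreasing $c$ weakens this condition.

**Definition 2.2.** Let $\chi(x)$ be either $\log x$ or $x$. For $\kappa>0$ let $\gamma$ denote the density of $V=\chi(X)^\kappa$ in the right tail, so that $\bar F(x)=\int_{\chi(x)^\kappa}^\infty\gamma$. We write $F\in\mathcal D$ if, for some $\chi$ and $\kappa$, there are exponents $0<\rho_1<\rho_2<\cdots$, finite in number or tending to infinity, and admissible functions $\ell_j$, such that for every $K$

$$\gamma(t)=\sum_{\rho_j\le K}e^{-\rho_jt}\ell_j(t)+O(e^{-Kt}),\qquad t\to\infty, \tag{2.3}$$

and $\ell_1(t)\ge\exp(-t^{1-c})$ for some $c\in(0,1)$ and all large $t$.

We write $F\in\mathcal D_0$ if moreover $\chi=\log$, $\kappa=1$ and $\ell_1(t)=t^\lambda H(1/t)$, with $\lambda$ real, $H$ holomorphic near $0$ and $H(0)>0$.

None of $\chi,\kappa,\rho_j,\ell_j,c$ is known to the statistician. The series need not converge and the remainders need not be smooth. Heavy tails correspond to $\chi=\log$, $\kappa=1$. In that case we put $\beta=1/\rho_1$, which equals $\lim\alpha(x)$ whenever this limit exists.

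## 3 Approximation by a signed gamma mixture

Throughout, $n\ge16$ and $L=\log n$. For integers $J,d\ge1$ and a number $\underline\rho\in(0,L)$, let $\mathcal M$ be the set of functions

$$m(z)=\sum_{j=1}^Je^{-r_jz}z^{\lambda_j}P_j(z^{1/d}),\qquad z>0, \tag{3.1}$$

where $\underline\rho\le r_j\le L$, $-d\le\lambda_j\le d$, and the $P_j$ are real polynomials of degree at most $d$. Unless stated otherwise we take

$$\omega=(\log\log L)^{1/6},\qquad J=\lceil\omega\rceil,\qquad d=\lceil L/\omega^5\rceil. \tag{3.2}$$

Although $d=o(L)$, this degree suffices to reproduce an admissible coefficient with error polynomially small in $n$.

**Lemma 3.1.** *Let $c\in(0,1)$ and let $\ell$ be real. Assume that $\ell(e^u)$ is holomorphic and bounded by $B=\exp(L^{1-c})$ on the disc $|u-\log L|\le c\log L$. For $n\ge n_0(c)$ there is a real polynomial $P$ of degree at most $d$ such that*

$$|\ell(z)-P(z^{1/d})|\le n^{-2}\quad\text{for }L/\omega^2\le z\le\omega^2L,$$

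*and $|P(z^{1/d})|\le2Be^{dz/L}$ for $z\ge L$.*

*Proof.* Put $v=d\big((z/L)^{1/d}-1\big)$, so that $\log z=\log L+d\log(1+v/d)$. Let $R=(c/2)\log L$. For large $n$ we have $R\le d/2$, so $|d\log(1+v/d)|\le2|v|$ when $|v|\le R$. Thus $\ell$ is a holomorphic function of $v$ in this disc, and its $i$-th Taylor coefficient is at most $BR^{-i}$ in modulus. Take the Taylor polynomial of degree $d$.

On $[L/\omega^2,\omega^2L]$ we have $|v|\le4\log\omega\le\sqrt R$. The error is therefore at most $2BR^{-d/2}=\exp\{-(1/2+o(1))\,\omega L\}$. For $z\ge L$ we have $0\le v\le z/L$, so the polynomial is bounded by $2B(z/L)^d\le2Be^{dz/L}$. □

The next inequality says that sums of the form (3.1) can be extrapolated at a cost that depends only linearly on $d$ in the exponent.

**Proposition 3.2.** *Let $q,d\ge1$ be any integers. Let $D$ be a sum of $q$ terms as in (3.1), with $0\le\underline\rho\le r_j\le\bar\rho$. Let $T>0$ and assume that $|\int_s^tD|\le\eta$ whenever $T\le s<t\le2T$. Then, for all $z\ge2T$,*

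$$|D(z)|\le\frac\eta T\,(1+\bar\rho T)^q\Big(\frac{32z}T\Big)^{7dq^3}e^{-\underline\rho(z-2T)} .$$

The proof is in Section 7.2.

## 4 Adaptive selection of the threshold

### 4.1 The adaptive procedure

As in Grama and Spokoiny (2007), the threshold is lowered until the model is rejected.

**INITIALIZATION.** For $i=1,2$ put $x_i=X_{n,\lceil n^{1-i/6}\rceil}$, and let

$$\hat\kappa(\chi)=\frac{\log2}{\log\big(\chi(x_2)/\chi(x_1)\big)} .$$

Choose $\chi=\log$ if $\hat\kappa(\log)\le\sqrt{\log L}$, and $\chi(x)=x$ otherwise. Write $\hat\kappa=\hat\kappa(\chi)$. Let $\psi(x)=\chi(x)^{\hat\kappa}$ where $\chi(x)>0$, and $\psi(x)=0$ elsewhere. Put

$$Z_i=\psi(X_i),\qquad\hat z=\psi(x_2),\qquad\underline\rho=\Big(1-\frac1{\log L}\Big)\frac L{3\hat z},\qquad T=\lfloor\hat z/2\rfloor .$$

**STEP 1.** Test the fit of $\mathcal M$ on $[T,\hat z]$, as described in Section 4.2.

**STEP 2.** If the fit is accepted and $T>1$, decrease $T$ by one and return to Step 1.

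**STEP 3.** Let $\hat T$ be the last accepted threshold and $\hat m\in\mathcal M$ the function fitted there.

If some quantity is undefined, or no threshold is accepted, the estimators take arbitrary fixed values.

### 4.2 Test of fit

For $m\in\mathcal M$ put

$$\Delta(T,m)=\sup_{T\le s<t\le\hat z}\Big|\frac1n\#\{i:s<Z_i\le t\}-\int_s^tm\Big| .$$

The threshold $T$ is accepted if $\Delta(T,m)<3\sqrt{L/n}$ for some $m\in\mathcal M$. Any such $m$ may serve as the fitted function. For a measurable choice, take the first one in an enumeration of the functions (3.1) with rational parameters.

### 4.3 The estimators

For $\psi(x)\ge1$ put

$$\hat f(x)=\hat m(\psi(x))\,\psi'(x),\qquad\hat{\bar F}(x)=\int_x^\infty\hat f .$$

Define $\hat\alpha$ and $\hat\nu$ by substituting these in (2.1), and let $\hat q_p=\sup\{x:\hat{\bar F}(x)\ge p\}$.

We estimate $\beta$ by Richardson extrapolation in $1/\log x$. Let $r=\lceil L/\log L\rceil$, $y_i=2r\sqrt\omega\,L/(r+i)$ for $0\le i\le r$, and $\hat\gamma(y)=e^y\hat f(e^y)$. Put

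$$\frac1{\hat\beta}=\sum_{i=0}^r\frac{c_i}{y_i}\log\frac{\hat\gamma(y_i)}{\hat\gamma(2y_i)},\qquad c_i=\prod_{0\le j\le r,\ j\ne i}\frac{r+j}{j-i}. \tag{4.1}$$

## 5 Examples and scope

Real powers of $t$, $\log t$ and $\log\log t$ are admissible, as is $\exp(bt^a)$ for $a<1$. So is every convergent power series in finitely many monomials $t^\lambda(\log t)^\mu$ that tend to zero. Sums and products of admissible functions are admissible.

The Appendix lists some members of $\mathcal D$. They include all the tails in the simulation study of Grama and Spokoiny (2007), and the heavy-tailed ones among those lie in $\mathcal D_0$. The heavy-tailed part of $\mathcal D$ is closed under finite mixtures. Finite right endpoints and complex exponents are not covered.

Our results concern attainable rates. With the choice (3.2) the $o(1)$ in the exponent decreases extremely slowly, and we make no claim about numerical performance. The procedure also relies heavily on (2.3), since it never uses the values of the observations above $x_2$.

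## 6 Theoretical results

Let $F_n$ be the empirical d.f. and $\Omega_n=\{\sup|F_n-F|\le\sqrt{L/n}\}$. The inequality $P(\sup|F_n-F|>s)\le2e^{-2ns^2}$ of Massart (1990) gives

$$P(\Omega_n)\ge1-2n^{-2}.$$

In particular, almost surely $\Omega_n$ holds for all large $n$.

### 6.1 Properties of the selected threshold and of the fit

Let $g$ be the density on $(0,\infty)$ of the image of $F$ under the function $\psi$. Call a pair $(T,m)$ *good* if $T$ is an integer, $1\le T\le\hat z/2$, $m\in\mathcal M$, and

$$\int_T^{\hat z}|g-m|\le n^{-1/2}.$$

The following oracle inequality does not assume $F\in\mathcal D$.

**Theorem 6.1.** *Let $F$ have a density. Let $J,d\ge1$ be arbitrary, and let $\chi$, $\hat\kappa>0$ and $\underline\rho\in(0,L)$ depend on the data in any way. On $\Omega_n$, for every good pair $(T,m)$, we have $\hat T\le T$ and*

$$|\hat m(z)-m(z)|\le6\sqrt{\frac Ln}\,(1+LT)^{2J}\Big(\frac{32z}T\Big)^{56J^3d}e^{-\underline\rho(z-2T)},\qquad z\ge2T .$$

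### 6.2 Properties of the adaptive estimators

The main result concerns the procedure of Section 4 with the parameters (3.2).

**Theorem 6.2.** *Let $F\in\mathcal D$ and $\varepsilon>0$. For $n\ge n_0(F,\varepsilon)$, on $\Omega_n$, each of the ratios*

$$\frac{\hat f(x)}{f(x)},\qquad\frac{\hat{\bar F}(x)}{\bar F(x)},\qquad\frac{\hat\alpha(x)}{\alpha(x)},\qquad\frac{\hat\nu(x)}{\nu(x)},\qquad\frac{\hat q_p}{q_p}$$

*differs from one by at most $n^{-1/2+\varepsilon}$. This holds simultaneously for all $x$ and $p$ such that $\bar F(x)$ and $p$ lie in $[n^{-\omega},n^{-1/3}]$.*

Since $\omega\to\infty$, every level $n^{-A}$ with $A\ge1/3$ is covered. By the Borel–Cantelli lemma, $\bar F(X_{n,1})\in[n^{-3},n^{-1/3}]$ for all large $n$, almost surely. We thus obtain the rate for the target of Grama and Spokoiny (2007).

**Corollary 6.3.** *If $F\in\mathcal D$, then almost surely*

$$\Big|\frac{\hat\alpha(X_{n,1})}{\alpha(X_{n,1})}-1\Big|+\Big|\frac{\hat\nu(X_{n,1})}{\nu(X_{n,1})}-1\Big|\le n^{-1/2+o(1)} .$$

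On the subclass $\mathcal D_0$ the limit index is estimated equally well.

**Theorem 6.4.** *Let $F\in\mathcal D_0$ and $\varepsilon>0$. For $n\ge n_0(F,\varepsilon)$, on $\Omega_n$, we have $|\hat\beta-\beta|\le n^{-1/2+\varepsilon}$.*

**Remark 6.5.** If (2.3) is assumed for just one $K>34\rho_1$, the proof of Theorem 6.2 gives the bound $n^{-1/2+9\rho_1/(K-\rho_1)+o(1)}$.

### 6.3 Lower bounds

Part A of the next theorem shows that Theorem 6.4 cannot be extended to $\mathcal D$. Part B shows that in Theorem 6.2 the wedge (2.2) cannot be replaced by a half-strip, however wide. Let $\mathcal D^w$ be the class obtained by replacing (2.2) with $\operatorname{Re}u>1/c$, $|\operatorname{Im}u|<w$.

**Theorem 6.6.** *A. For any estimators $\tilde\beta_n$ there is $F\in\mathcal D$, with $\alpha(x)$ decreasing to $\beta>0$, such that*

$$\limsup_{n\to\infty}P\big(|\tilde\beta_n-\beta|\ge n^{-5/\log\log n}\big)\ge1/2 .$$

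*B. For all $w,\varepsilon>0$ there is $A>1$ with the following property. For any positive estimators $\tilde q_n$ there is $F\in\mathcal D^w$, with $\alpha(x)$ decreasing to $\beta>0$, such that*

$$\limsup_{n\to\infty}P\big(|\log(\tilde q_n/q_{n^{-A}})|\ge n^{-\varepsilon}\big)\ge1/2 .$$

## 7 Proofs of the main results

### 7.1 Auxiliary statements

The first lemma is classical; see Pólya (1922). We write $W$ for the Wronskian.

**Lemma 7.1.** *Let $\phi_1,\dots,\phi_q$ be linearly independent holomorphic functions on a domain, and let $D$ be in their span. Put $W_0=1$, $D_0=D$ and*

$$W_j=W(\phi_1,\dots,\phi_j),\qquad v_j=\frac{W_j}{W_{j-1}},\qquad D_j=\frac{W(\phi_1,\dots,\phi_j,D)}{W_j}.$$

*Then no $W_j$ vanishes identically, $D_q=0$, and $D_j=v_j\,(D_{j-1}/v_j)'$.*

Consequently, along any path from $s$ to $z$ that avoids the zeros of the $W_j$,

$$D_{j-1}(z)=\frac{v_j(z)}{v_j(s)}D_{j-1}(s)+\int_s^z\frac{v_j(z)}{v_j(t)}D_j(t)\,dt. \tag{7.1}$$

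**Lemma 7.2.** *Let $\operatorname{Re}z\ge1$, $\zeta\in\mathbb C$ and $|z-\zeta^d|\ge\delta>0$. Then*

$$\frac1{d\,|z^{1/d}-\zeta|}\le1+\frac{|z|}\delta .$$

*Proof.* Factoring a difference of $d$-th powers and using $|z|\ge1$, we get

$$|z-\zeta^d|\le d\,|z^{1/d}-\zeta|\max(|z|,|\zeta^d|)\le d\,|z^{1/d}-\zeta|\,\big(|z|+|z-\zeta^d|\big).\qquad\square$$

The last lemma is a version of Le Cam's two-point argument.

**Lemma 7.3.** *Let $h_k\ge0$ be functions on $(0,\infty)$ with $\sum_kh_k\le1$. For $\sigma\in\{0,1\}^{\mathbb N}$ let $F_\sigma$ be the law under which $\log X$ has hazard rate $1+\sum_k\sigma_kh_k$ on $(0,\infty)$. Assume that $n_k\int_0^\infty h_k(y)e^{-y}dy\to0$. Assume also that changing the digit $\sigma_k$ always changes a measurable real functional $\tau_k(F_\sigma)$ by at least $2e_k$. Then for any estimators $\tilde\tau_k$ based on $n_k$ observations there is $\sigma$ with*

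$$\limsup_kP_\sigma\big(|\tilde\tau_k-\tau_k(F_\sigma)|\ge e_k\big)\ge1/2 .$$

*Proof.* Changing $\sigma_k$ from $0$ to $1$ replaces $\log X$ by its minimum with an independent variable of hazard rate $h_k$. This alters the observation with probability at most $\int h_k(y)e^{-y}dy$. So the laws of the two samples are at total variation distance $o(1)$, uniformly in the other digits, and the two error probabilities sum to at least $1-o(1)$. Average over independent fair digits and apply Fatou's lemma for the upper limit. □

### 7.2 Proof of Proposition 3.2

Replace $D(z)$ by $TD(Tz)$. This multiplies the exponents by $T$ and reduces the statement to $T=1$. We may assume $D\ne0$.

Choose a basis of the span of the terms of $D$ from among those terms. Since the asserted bound increases with $q$, we may denote this basis by

$$\phi_j(z)=e^{-r_jz}z^{\lambda_j}P_j(z^{1/d}),\qquad j=1,\dots,q .$$

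Apply Lemma 7.1 in the half-plane $\operatorname{Re}z>0$, and put $N=dq^3$.

*Step 1: the Wronskians.* By induction,

$$\phi_j^{(i)}(z)=e^{-r_jz}z^{\lambda_j-i}P_{j,i}(z^{1/d}),$$

with real polynomials $P_{j,i}$ of degree at most $(i+1)d$. Taking common factors out of the rows and columns of $W_j$, we find

$$v_j(z)=e^{-r_jz}z^{\lambda_j-j+1}\frac{R_j(z^{1/d})}{R_{j-1}(z^{1/d})}. \tag{7.2}$$

Here $R_0=1$ and $R_j$ is a nonzero real polynomial of degree at most $dj(j+1)/2\le dq^2$. Let $\mathcal Z_j$ be the multiset of its zeros, and $\mathcal Z$ the disjoint union of the $\mathcal Z_j$. Then $|\mathcal Z|\le N$.

*Step 2: a vertical line that avoids the zeros.* For $a\in[1,3/2]$ and $\zeta\in\mathcal Z$ put $\delta_\zeta=\min(1,|a-\operatorname{Re}\zeta^d|)$. If $a$ is uniformly distributed, then

$$E\log(1/\delta_\zeta)\le1+\log4<5/2,\qquad P\big(\delta_\zeta<1/(8N)\big)\le1/(2N).$$

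By Markov's inequality and the union bound, we can fix $a$ such that

$$\prod_{\zeta\in\mathcal Z}\delta_\zeta^{-1}\le e^{5N},\qquad\delta_\zeta\ge\frac1{8N}\quad\text{for all }\zeta\in\mathcal Z. \tag{7.3}$$

*Step 3: the values $D_j(a)$.* Let $h=1/\big(70N^2(1+\bar\rho)\big)$ and $I=[a,a+h]\subset[1,2]$. On $I$ we have $|z-\zeta^d|\ge1/(16N)$. Also $|(z^{1/d})'|\le1/d$ whenever $\operatorname{Re}z\ge1$. Hence (7.2) and Lemma 7.2 give, on $I$,

$$|v_j'/v_j|\le\bar\rho+(d+q)+N(1+32N)\le35N^2(1+\bar\rho).$$

So on $I$ each $v_j$ is real, has constant sign, and varies by a factor less than 2.

Put $h_j=3^{j-q}h$ and $M=4/h_0$. We claim that, for $j<q$, every closed subinterval of $I$ of length $h_j$ contains a point where $|D_j|\le\eta M^{j+1}$.

For $j=0$ this is the mean value theorem for integrals. For the induction step, choose a point with $|D_{j-1}|\le\eta M^j$ in each outer third of the subinterval. The mean value theorem applied to $D_{j-1}/v_j$ gives a point between them where

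$$|D_j|\le4\eta M^j/h_{j-1}\le\eta M^{j+1}.$$

This proves the claim.

Now use (7.1) on $I$, starting from a point where $|D_{j-1}|\le\eta M^q$. We get

$$\max_I|D_{j-1}|\le2\eta M^q+2h\max_I|D_j| .$$

Since $D_q=0$ and $2h\le1/2$, it follows that for all $j$

$$|D_j(a)|\le\eta':=4\eta M^q=4\eta\,\big(280\cdot3^qN^2\big)^q(1+\bar\rho)^q\le\eta\,e^{11N}(1+\bar\rho)^q. \tag{7.4}$$

The last inequality uses $q\le N^{1/3}$ and $\log N\le(3/e)N^{1/3}$.

*Step 4: the bound on the line.* Let $\operatorname{Re}z=a$ and let $t$ lie on the segment $[a,z]$. Then $|e^{-r_j(z-t)}|=1$, $1\le|t|\le|z|$, and $|z^{1/d}-t^{1/d}|\le|z|/d$. By Lemma 7.2, the ratio $|z^{1/d}-\zeta|/|t^{1/d}-\zeta|$ and its reciprocal are both at most

$$1+|z|\big(1+|z|/\delta_\zeta\big)\le3|z|^2/\delta_\zeta .$$

Therefore

$$\Big|\frac{v_j(z)}{v_j(t)}\Big|\le B_j:=|z|^{d+q}\prod_{\zeta\in\mathcal Z_j\sqcup\mathcal Z_{j-1}}\frac{3|z|^2}{\delta_\zeta}.$$

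The number $B_j$ is at least one and increases with $|z|$. So (7.1) and (7.4) yield

$$\max_{[a,z]}|D_{j-1}|\le B_j\Big(\eta'+|z|\max_{[a,z]}|D_j|\Big).$$

Descend from $D_q=0$. Each element of $\mathcal Z$ occurs in at most two of the $B_j$. Using (7.3), $q\le N$ and $q(d+q)\le2N$, we obtain

$$|D(z)|\le\eta'\prod_{j=1}^q2|z|B_j\le\eta'\,(18e^{10})^N|z|^{7N}\le\eta'e^{13N}|z|^{7N}.$$

*Step 5: the half-plane.* The function $D(z)e^{\underline\rho(z-a)}z^{-7N}$ is holomorphic for $\operatorname{Re}z\ge a$. It tends to zero at infinity there, because all $r_j\ge\underline\rho$ and $7N>d+1$. By the maximum principle it is bounded by $\eta'e^{13N}$. The proposition follows from (7.4), $a\le2$ and $e^{24}\le32^7$. □

### 7.3 Proof of Theorem 6.1

Since $\psi$ is monotone, each set $\{x:s<\psi(x)\le t\}$ is an interval. Thus on $\Omega_n$, for a good pair,

$$\Delta(T,m)\le2\sqrt{L/n}+n^{-1/2}<3\sqrt{L/n}.$$

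The statistic $\Delta(T,m)$ is non-increasing in $T$. So $T$ and all larger thresholds are accepted. Hence $\hat T\le T$ and $\Delta(T,\hat m)<3\sqrt{L/n}$.

It follows that $|\int_s^t(\hat m-m)|\le6\sqrt{L/n}$ for $T\le s<t\le2T$. Apply Proposition 3.2 to $D=\hat m-m$, with $q=2J$ and $\bar\rho=L$. □

### 7.4 Proof of Theorem 6.2

We work on $\Omega_n$, with $n$ large. All $O$ and $o$ terms are uniform on this event. Fix $K>34\rho_1$ and put

$$\tau=\frac3{K-\rho_1}<\frac1{11\rho_1},\qquad T=\lceil\tau L\rceil,\qquad b=\omega^2L .$$

Let $c$ be a constant that works in Definitions 2.1 and 2.2 for all $\ell_j$ with $\rho_j\le K$.

*Step 1: the initialization.* By (2.3), both $\gamma(t)$ and $P(V>t)$ have the form $\exp\{-\rho_1t+O(t^{1-c})\}$. On $\Omega_n$ we have $\bar F(x_i)=n^{-i/6}(1+o(1))$. So, for the true $\chi$ and $\kappa$,

$$\chi(x_i)^\kappa=\frac{iL}{6\rho_1}+O(L^{1-c}),\qquad i=1,2 .$$

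If the true $\chi$ is the logarithm, this gives $\hat\kappa(\log)\to\kappa$. If it is the identity, it gives $\hat\kappa(\log)\sim\log L$. In both cases the true $\chi$ is chosen.

Moreover $\theta:=\kappa/\hat\kappa=1+O(L^{-c})$, and hence

$$\hat z=\frac L{3\rho_1}\big(1+O(L^{-c}\log L)\big),\qquad\rho_1\Big(1-\frac2{\log L}\Big)\le\underline\rho\le\rho_1. \tag{7.5}$$

In particular $2T\le\hat z\le b$.

*Step 2: a good pair.* For large $z$ we have $g(z)=\theta z^{\theta-1}\gamma(z^\theta)$. On $[T,b]$ we have $z^\theta=z+o(L)$, so that

$$g(z)=e^{-\rho_1z+o(L)},\qquad\Big|g(z)-\sum_{\rho_j\le K}e^{-\rho_jz}\ell_{j,\theta}(z)\Big|\le n^{-2}e^{-\rho_1z}, \tag{7.6}$$

where

$$\ell_{j,\theta}(z)=\theta z^{\theta-1}\ell_j(z^\theta)\exp\{-\rho_j(z^\theta-z)\}.$$

The second bound in (7.6) uses $(K-\rho_1)T\ge3L$.

On the disc $|u-\log L|\le(c/4)\log L$ the point $\theta u$ lies in the wedge (2.2). On this disc we also have

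$$\log|\ell_j(e^{\theta u})|\le L^{1-3c/4},\qquad|e^{\theta u}-e^u|=O(L^{1-3c/4}\log L).$$

So Lemma 3.1 applies to $\ell_{j,\theta}$ with constant $c/4$ and provides a polynomial $P_j$. Put

$$m(z)=\sum_{\rho_j\le K}e^{-\rho_jz}P_j(z^{1/d}).$$

The number of terms is fixed, so $m\in\mathcal M$ by (7.5). Furthermore,

$$|g(z)-m(z)|\le n^{-1}e^{-\rho_1z}\ \text{ on }[T,b],\qquad|m(z)|\le e^{-(\rho_1-o(1))z}\ \text{ on }[b,\infty). \tag{7.7}$$

Thus $(T,m)$ is good.

*Step 3: the density.* Apply Theorem 6.1. We have $(1+LT)^{2J}=e^{o(L)}$ and $J^3d=O(L/\omega^2)$. For $2T\le z\le b$,

$$J^3d\log(32z/T)=o(L),\qquad(\rho_1-\underline\rho)z=o(L).$$

Together with (7.6) and (7.7), this gives

$$\sup_{2T\le z\le b}\Big|\frac{\hat m(z)}{g(z)}-1\Big|\le\epsilon_n:=n^{-1/2+2\rho_1\tau+o(1)}. \tag{7.8}$$

For $z\ge b$ we have $J^3d\log(32z/T)=o(z)$ and $T=o(z)$. Theorem 6.1 and (7.7) then give $|\hat m(z)|\le e^{-3\rho_1z/4}$. Also $b^\theta\sim b$. So for every fixed $s\ge0$,

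$$\int_b^\infty z^s\big(|\hat m(z)|+g(z)\big)dz\le e^{-\rho_1b/2}=n^{-\rho_1\omega^2/2}. \tag{7.9}$$

*Step 4: the functionals.* If $\bar F(x)\in[n^{-\omega},n^{-1/3}]$, then $L/(4\rho_1)\le\psi(x)\le2\omega L/\rho_1$. We treat all $z=\psi(x)$ in the larger interval

$$I_n=\Big[\frac L{5\rho_1},\frac{3\omega L}{\rho_1}\Big]\subset[2T,b-2].$$

The bound for $\hat f/f$ is (7.8).

Both $\bar F(x)$ and $\nu(x)\bar F(x)$ have the form $\int_z^\infty\varpi g$, with weights $\varpi(t)=1$ and $\varpi(t)=\log(\psi^{-1}(t)/x)$ respectively. These weights are non-negative, are bounded by a fixed power of $t$, and are at least $e^{-o(L)}$ on $[z+1,z+2]$. By (7.6), $\int_z^\infty\varpi g\ge n^{-O(\omega)}$. Then (7.8) and (7.9) show that replacing $g$ by $\hat m$ changes these integrals by a relative amount at most $2\epsilon_n$. Hence $\hat{\bar F}$, $\hat\alpha$ and $\hat\nu$ have relative errors $O(\epsilon_n)$.

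For the quantile put $S(z)=\int_z^\infty g$, $\hat S(z)=\int_z^\infty\hat m$, $z_p=\psi(q_p)$ and $\delta=n^{-1/2+3\rho_1\tau}$. By (7.6) and (7.9), $g/S\ge e^{-o(L)}$ on $I_n$. A shift of $z_p$ by $\delta$ therefore changes $\log S$ by much more than $\epsilon_n$. So

$$\hat S(z_p-\delta)>p>\hat S(z_p+\delta).$$

The function $\hat S$ decreases on $[z_p,b]$ by (7.8), and it is less than $p$ beyond $b$ by (7.9). Thus $|\psi(\hat q_p)-z_p|\le\delta$. The derivative of $\log\psi^{-1}$ on $I_n$ is at most a fixed power of $L$. Hence

$$|\hat q_p/q_p-1|\le n^{-1/2+3\rho_1\tau+o(1)} .$$

Since $3\rho_1\tau=9\rho_1/(K-\rho_1)$, this proves Remark 6.5. Taking $K$ large proves the theorem. □

### 7.5 Proof of Theorem 6.4

For $F\in\mathcal D_0$ there is $c'>0$ such that

$$\gamma(y)=e^{-\rho_1y}y^\lambda H(1/y)\big(1+O(e^{-c'y})\big).$$

Therefore

$$\frac1y\log\frac{\gamma(y)}{\gamma(2y)}=\Phi(1/y)+O(e^{-c'y}),\qquad\Phi(v)=\rho_1+v\Big(\log\frac{H(v)}{H(v/2)}-\lambda\log2\Big).$$

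The function $\Phi$ is holomorphic near $0$, and $\Phi(0)=\rho_1$. Let $\Phi_r$ be its Taylor polynomial of degree $r$.

The nodes satisfy $\sqrt\omega L\le y_i\le2\sqrt\omega L$. For large $n$ it follows that $e^{-c'y_i}\le1/n$ and

$$|\Phi(1/y_i)-\Phi_r(1/y_i)|\le L^{-r}\le1/n .$$

The points $e^{y_i}$ and $e^{2y_i}$ lie in the range of Theorem 6.2. So on $\Omega_n$,

$$\max_i\Big|\frac1{y_i}\log\frac{\hat\gamma(y_i)}{\hat\gamma(2y_i)}-\Phi_r(1/y_i)\Big|=O(n^{-1/2+\varepsilon/2}).$$

The $c_i$ in (4.1) are the Lagrange weights for evaluation at $0$ from the nodes $1/y_i$. Hence $\sum_ic_i\Phi_r(1/y_i)=\rho_1$. Finally,

$$\sum_{i=0}^r|c_i|\le\sum_{i=0}^r\frac{(2r)^r}{i!\,(r-i)!}=\frac{(4r)^r}{r!}\le(4e)^r=n^{o(1)} .$$

Thus $|1/\hat\beta-1/\beta|\le n^{-1/2+\varepsilon/2+o(1)}$. It suffices to consider $\varepsilon<1/2$, and the assertion follows. □

### 7.6 Proof of Theorem 6.6

In both parts we use Lemma 7.3 with non-decreasing functions $h_k$. Write $h=1+\sum\sigma_kh_k$ and $\rho=h(\infty)\in[1,2]$. Then $\alpha(x)=1/h(\log x)$ decreases to $\beta=1/\rho$. The density of $\log X$ is $e^{-\rho y}\ell(y)$, where

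$$\ell(y)=h(y)\exp\Big\{\int_0^y(\rho-h)\Big\}\ge1. \tag{7.10}$$

So (2.3) holds with a single term, and membership in the class depends only on the analytic continuation of $\ell$.

*Part A.* Let $E_k(u)=\sum_{i<k}u^i/i!$. Put $h_k=0$ on $(0,1)$ and

$$h_k(e^u)=8^{-k}\big(1-e^{-u}E_k(u)\big),\qquad u\ge0,\quad k\ge1 .$$

The bracket is the gamma d.f. with shape $k$, and it is at most $u^k/k!$. We have

$$\rho-h(e^u)=e^{-u}\sum_k\sigma_k8^{-k}E_k(u),\qquad\int_1^{e^u}(\rho-h)=\sum_k\sigma_k8^{-k}\big(E_{k+1}(u)-1\big).$$

Since $|E_k(u)|\le4^ke^{|u|/4}$, both series define entire functions that are $O(e^{|u|/4})$. By (7.10), $\ell$ is admissible, so $F_\sigma\in\mathcal D$.

Using $\log y\le\sqrt y$ and the Cauchy–Schwarz inequality, we get

$$\int_0^\infty h_k(y)e^{-y}dy\le\frac{8^{-k}}{k!}\int_0^\infty y^{k/2}e^{-y}dy\le\frac{8^{-k}}{\sqrt{k!}} .$$

Changing $\sigma_k$ changes $\beta$ by at least $8^{-k}/4$. So Lemma 7.3 applies with $n_k=\lceil\sqrt{k!}\,\rceil$ and $e_k=8^{-k-1}$. Now $k\sim2\log n_k/\log\log n_k$ and $2\log8<5$. Hence $e_k\ge n_k^{-5/\log\log n_k}$ for large $k$, which proves part A.

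*Part B.* Put $\vartheta=\min\{1/2,\pi/(2w)\}$, $n_k=\lceil\exp(2^k)\rceil$, $L_k=\log n_k$ and

$$h_k(y)=L_k^{-3}\exp\big(-2L_k^{1+\vartheta}y^{-\vartheta}\big),\qquad k\ge1 .$$

For $|\operatorname{Im}u|<w$ we have $\operatorname{Re}e^{-\vartheta u}\ge0$. The inequality $|1-e^{-v}|\le|v|$, valid for $\operatorname{Re}v\ge0$, shows that $\rho-h(e^u)$ is holomorphic and $O(e^{-\vartheta\operatorname{Re}u})$ in this strip. By (7.10), $\log|\ell(e^u)|\le Ce^{(1-\vartheta)\operatorname{Re}u}$ in its right half. Thus $F_\sigma\in\mathcal D^w$.

For $y\le2L_k$ we have $h_k(y)\le L_k^{-3}/n_k$. Therefore

$$n_k\int_0^\infty h_k(y)e^{-y}dy\le2L_k^{-3}\to0 .$$

The logarithm of the quantile at level $n_k^{-A}$ is the solution $y$ of $\int_0^yh=AL_k$, and it is at least $AL_k/2$. Since $h\le2$, changing $\sigma_k$ moves it by at least

$$\frac12\int_{AL_k/4}^{AL_k/2}h_k\ \ge\ \frac A8\,L_k^{-2}\,n_k^{-2(4/A)^\vartheta}.$$

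Choose $A>1$ with $2(4/A)^\vartheta<\varepsilon$. The right-hand side then exceeds $2n_k^{-\varepsilon}$ for large $k$, and Lemma 7.3 completes the proof. □

## 8 Appendix

Table 1. Some members of $\mathcal D$. Here $j=0,1,2,\dots$, and $\ell_1$ is given up to a constant factor. The rows with $\chi=\log$ and $\kappa=1$ belong to $\mathcal D_0$.

| Distribution | $\chi(x)$ | $\kappa$ | Exponents | $\ell_1(t)$ |
|---|---|---|---|---|
| Pareto, Pareto with a change point | $\log x$ | 1 | $1/\beta$ | 1 |
| Pareto-log, $\bar F\propto x^{-1/\beta}\log x$ | $\log x$ | 1 | $1/\beta$ | $t-\beta$ |
| Log-gamma with shape $a$ | $\log x$ | 1 | $1/\beta$ | $t^{a-1}$ |
| Hall model, $\bar F\propto x^{-1/\beta}(1+x^{-b})$ | $\log x$ | 1 | $1/\beta,\ 1/\beta+b$ | 1 |
| Generalized Pareto, $\beta>0$ | $\log x$ | 1 | $1/\beta+j$ | 1 |
| Student with $a$ degrees of freedom (Cauchy: $a=1$) | $\log x$ | 1 | $a+2j$ | 1 |
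| Burr, $\bar F=(1+x^b)^{-a}$ | $\log x$ | 1 | $b(a+j)$ | 1 |
| Fréchet | $\log x$ | 1 | $(1+j)/\beta$ | 1 |
| Log-normal $(\mu,s^2)$ | $\log x$ | 2 | $1/(2s^2)$ | $t^{-1/2}e^{\mu\sqrt t/s^2}$ |
| Normal $(\mu,s^2)$ | $x$ | 2 | $1/(2s^2)$ | $t^{-1/2}e^{\mu\sqrt t/s^2}$ |
| Gamma with shape $a$ and rate $b$ | $x$ | 1 | $b$ | $t^{a-1}$ |
| Weibull, $\bar F=\exp(-bx^a)$ | $x$ | $a$ | $b$ | 1 |
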